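# HOW MUCH POLICY MEMORY DOES IT TAKE TO COMPARE TWO REWARD MACHINES?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reward machines are compared through the preferences they induce over policies. For two machines with $K$ states each, existing work reduces this comparison to policies that track both machines, using $K^2$ memory states. We study how far this number can be lowered, and find different answers for detecting a difference and for measuring it. When memory is updated from labels alone, detection takes exactly $K$ states in the worst case over finite environments. A single comparison between two $K$-state policies decides task equivalence, while two opposite tasks can give identical returns to every such policy with $K-1$ states, even with randomized memory. Measurement takes nearly the whole product. For every $K\ge3$ and $\varepsilon>0$, we construct an environment and two machines whose normalized worst-case regret is one, but at most $\varepsilon$ over controllers with $K^2-K-1$ states. These controllers may randomize, read a clock and observe every transition. An $\Omega_\varepsilon(K^2)$ bound already holds in one fixed environment with four states.

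## 1 INTRODUCTION

A reward machine specifies a history-dependent task with a finite automaton that reads labels from the environment (Toro Icarte et al., 2018). When such a machine is learned, we would like to know whether it expresses the intended task and, if not, how costly the error can be. Anonymous (2027) formalizes both questions. Two machines are equivalent if they order all history-dependent policies alike. Their worst-case regret is the largest normalized loss that one of them can assign to a policy change that the other accepts. The STARM distance of that paper vanishes exactly on equivalent pairs, and it bounds regret for machines of bounded size.

These results are obtained by replacing arbitrary policies with policies that track both machines. For two $K$-state machines, this takes $K^2$ memory states. Yet $K$ states suffice to solve either task optimally, and an agent trained on one machine will usually track only that machine. Can experiments with such agents certify that the two tasks are the same, or close?

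We show that they can certify equality but cannot, in general, certify closeness. Perturb a reference policy once in the direction of each machine's advantage function. Inequivalent machines always disagree about the two resulting $K$-state policies, and the first-order disagreement is governed by the squared STARM distance (Theorem 1). For memory that reads only labels, as a reward machine does, not even one state can be saved (Theorem 2). Behind this lies a statement about automata that may be useful elsewhere. There are two distributions on words that a deterministic automaton with $K$ states separates without error, and on which every probabilistic automaton with fewer states behaves identically.

The disagreement seen by small policies can, however, be arbitrarily small when the true regret is maximal. This remains so with $K^2-K-1$ memory states in an environment built for the purpose (Theorem 3), and with a constant fraction of $K^2$ in a fixed environment (Theorem 4). The product reduction is therefore asymptotically optimal for regret, including its leading constant. Table 1 collects the thresholds, and Appendix A discusses earlier work.

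**Table 1:** Memory states needed to compare $K$-state machines, $K\ge3$, in the worst case over finite environments. The upper bound $K^2$ is from Anonymous (2027).

| Memory updates may read | To decide equivalence | To approximate regret within any factor depending only on $K$ |
|---|---|---|
| Labels only | exactly $K$ | between $K^2-K$ and $K^2$ |
| Transitions and a clock | at most $2$ | between $K^2-K$ and $K^2$ |

## 2 PRELIMINARIES

**Setting.** A labeled Markov decision process (MDP) has finite state and action sets, a transition kernel, an initial distribution, a discount $\gamma\in(0,1)$, and a label $L(s)$ for each state. A reward machine (RM) $\mathcal R=(U,u_0,\delta,R)$ moves to $u_t=\delta(u_{t-1},L(s_t))$ at step $t\ge1$. The return of a policy $\pi$ in the set $\Pi$ of history-dependent policies is

$$J(\pi)=\mathbb E_\pi\sum_{t\ge1}\gamma^{t-1}R(u_{t-1},L(s_t)).$$

We compare machines $\mathcal R_1,\mathcal R_2$ with at most $K$ states each and returns $J_1,J_2$.

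**Equivalence and regret.** We write $\mathcal R_1\sim\mathcal R_2$ if $J_1$ and $J_2$ order $\Pi$ in the same way. For $\Gamma\subseteq\Pi$, let $\operatorname{rng}_\Gamma J_i=\sup_\Gamma J_i-\inf_\Gamma J_i$ and

$$\operatorname{Reg}_\Gamma=\max_{\{i,j\}=\{1,2\}}\ \sup_{\substack{\pi_a,\pi_b\in\Gamma\\ J_j(\pi_b)\ge J_j(\pi_a)}}\frac{J_i(\pi_a)-J_i(\pi_b)}{\operatorname{rng}_\Gamma J_i}\in[0,1],$$

with $0/0=0$. We drop the subscript when $\Gamma=\Pi$.

**Controllers.** An *$m$-state controller* has a private register $q_t\in\{1,\dots,m\}$, whose initial law may depend on $s_0$. Using fresh randomness, it draws $a_t$ from a law depending on $(t,s_t,q_t)$, and then $q_{t+1}$ from a law depending on $(t,s_t,q_t,a_t,s_{t+1})$. The policies induced by such controllers form the class $\Pi_m$.

A controller is *label-driven* if the law of $q_0$ is fixed, the action law depends only on $(s_t,q_t)$, and the update law depends only on $(q_t,L(s_{t+1}))$. The resulting class is $\Lambda_m\subseteq\Pi_m$.

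The usual policies $\pi(a\mid s,u)$ for one machine belong to $\Lambda_K$. They include a maximizer and a minimizer of that machine's return (Puterman, 1994), so

$$\operatorname{rng}_{\Pi_m}J_i=\operatorname{rng}J_i\qquad\text{for }m\ge K.\tag{1}$$

Policies $\pi(a\mid s,u_1,u_2)$ on the joint product belong to $\Lambda_{K^2}$ and attain every feasible pair of returns (Anonymous, 2027, Appendix B.8). Hence $\operatorname{Reg}_{\Lambda_{K^2}}=\operatorname{Reg}$.

**STARM.** Fix a stationary policy $\pi_{\rm ref}(a\mid s)>0$. Let $A_i(h,a)$ be the advantage of action $a$ after history $h$, under $\mathcal R_i$ and $\pi_{\rm ref}$. It depends on $h$ only through $(s,u_i)$, and its mean under $\pi_{\rm ref}(\cdot\mid s)$ is zero. Define

$$\langle f,g\rangle=(1-\gamma)\,\mathbb E_{\pi_{\rm ref}}\sum_{t\ge0}\gamma^t f(h_t,a_t)g(h_t,a_t).$$

Put $z_i=A_i/\|A_i\|$, or $z_i=0$ if the norm vanishes. The STARM distance is $d=\|z_1-z_2\|\le2$, and $d=0$ exactly when $\mathcal R_1\sim\mathcal R_2$ (Anonymous, 2027, Theorem 1).

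## 3 MEMORY FOR COMPARING REWARD MACHINES

We treat equivalence first and regret second. Appendix B contains all proofs.

### 3.1 Deciding equivalence with $K$ states

For small $\eta>0$, define

$$\pi_i^\eta(a\mid s,u_i)=\pi_{\rm ref}(a\mid s)\bigl(1+\eta z_i(s,u_i,a)\bigr).$$

This is a linearized natural policy gradient step (Kakade, 2001). It lies in $\Lambda_K$, and it is built without knowledge of the other machine.

**Theorem 1.** *Fix a finite labeled MDP and two RMs with at most $K$ states. For all sufficiently small $\eta>0$, the machines are equivalent if and only if they rank $\pi_1^\eta$ and $\pi_2^\eta$ in the same way. If neither advantage function is zero, then for $\{i,j\}=\{1,2\}$,*

$$\frac{J_i(\pi_i^\eta)-J_i(\pi_j^\eta)}{\|A_i\|}=\frac{\eta\,d^2}{2(1-\gamma)}+O(\eta^2).\tag{2}$$

In particular, agreement of the orderings on $\Lambda_K$ implies agreement on all of $\Pi$.

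### 3.2 One state fewer

With randomized updates, a small register can usually retain some slight correlation with the information that a task requires. To show that Theorem 1 is tight, we must remove this correlation exactly, and for all update rules at once.

Given a square matrix $M_\ell$ for each letter $\ell$, write $M_w$ for their product along the word $w$.

**Proposition 1.** *For every $K\ge2$, there are distributions $\mu_+,\mu_-$ on words of a common length over three letters with the following properties.*

1. *A deterministic automaton with $K$ states accepts the support of $\mu_+$ and rejects the support of $\mu_-$.*
2. *$\mathbb E_{\mu_+}M_w=\mathbb E_{\mu_-}M_w$ for every assignment of complex $m\times m$ matrices to the letters, with $m<K$.*

The words contain $K$ runs of one letter, and each pair of runs shares a random mask that lengthens one run and shortens the other. A matrix of size less than $K$ has too few eigenvalues to give each run its own. The mask between two runs with the same eigenvalue then cancels the signal.

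**Theorem 2.** *For every $K\ge2$ and $\gamma\in(0,1)$, there are a finite labeled MDP and two $K$-state RMs with rewards in $\{0,1\}$ such that $\operatorname{Reg}=1$ and $d=2$, but*

$$J_1(\pi)=J_2(\pi)\qquad\text{for every }\pi\in\Lambda_{K-1}.$$

Thus two tasks at the largest possible STARM distance can be indistinguishable to $\Lambda_{K-1}$. The restriction to label-driven controllers matters here, because a controller with a clock and access to transitions can single out any history.

**Proposition 2.** *In any finite labeled MDP, two RMs that order $\Pi_2$ in the same way are equivalent.*

### 3.3 Measuring regret

The extra power of general controllers does not help with the size of the disagreement.

**Theorem 3.** *Let $K\ge3$, let $\gamma,\varepsilon\in(0,1)$, and put $m=K^2-K-1$. There are a labeled MDP with $O(K^{12}\log(2/\varepsilon))$ states and two $K$-state RMs such that*

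$$\operatorname{Reg}=1,\qquad \operatorname{Reg}_{\Pi_m}\le\varepsilon,\qquad \sup_{\pi\in\Pi_m}|J_1(\pi)-J_2(\pi)|\le\tfrac{\varepsilon}{2}\operatorname{rng}J_1.\tag{3}$$

*The machines have rewards in $\{0,1\}$ and differ only in their initial state.*

By Equation 1, the controllers in $\Pi_m$ can solve either task perfectly. What they cannot do is exploit the difference between the tasks.

In the construction, the two machines act as two tokens on one automaton. The environment repeatedly shuffles the automaton states and then makes the agent choose one of two pairs of states to merge. An agent that knows both tokens can keep them apart forever. A smaller agent eventually merges them or forgets which is which.

### 3.4 A fixed environment

The environment of Theorem 3 grows with $K$, whereas the regret guarantees for STARM keep the environment fixed. A quadratic bound holds in that regime too.

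Let $\mathcal M_\circ$ have states $\{0,1\}^2$ with four distinct labels, initial state $(0,0)$, and actions $\{0,1\}$. The next state consists of the chosen action and a fresh fair coin.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $\gamma\in(0,1)$ and $\varepsilon\in(0,1/2]$, and let $K,m$ be positive integers with*

$$K\le m\le \frac{cK^2}{\log^5(1/\varepsilon)}.$$

*Then Equation 3 holds in $\mathcal M_\circ$ for two RMs with at most $K$ states. They have rewards in $\{0,1\}$ and differ only in their initial state.*

Here the machines must count time themselves, so they can afford only a few steps in which they store a large value. They load a value, compress it at once with a short random seed, and do their remaining work on the compressed value.

## 4 DISCUSSION AND LIMITATIONS

Exact agreement on the policies of the individual machines proves task equivalence. Approximate agreement on those policies, or on almost quadratically larger ones, gives no environment-independent regret guarantee. A test of a learned reward machine that searches over small controllers can therefore miss a maximal error.

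Our lower bounds are worst-case examples with stochastic dynamics. They concern the memory of policies and do not bound the running time of algorithms. Regret is normalized, and rewards arrive late, so the absolute returns are small unless $\gamma$ is close to one. The environment of Theorem 2 is at least exponentially large in $K$.

We do not locate the threshold for regret within the interval from $K^2-K$ to $K^2$. We also leave open the threshold for equivalence when controllers observe transitions but have no clock.

## A RELATED WORK

**Reward comparison.** STARC (Skalse et al., 2024) relates distances between Markovian rewards to regret, and STARM (Anonymous, 2027) carries this relation over to reward machines. Proposition 2 of the latter shows that a fixed reference policy can overlook a regret of one, although a one-state controller exposes that example. Theorems 3 and 4 apply to controllers chosen with full knowledge of both machines. Skalse et al. (2022) study reward equivalence on restricted policy classes, and their open-set argument applies to classes with nonempty interior. Policies that track a single machine generally have empty interior among the policies on the joint product, so that argument does not give Theorem 1.

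**Finite-memory control.** Nixon (2026) uses bounded controllers as probes for comparing partially observed environments. Kutay et al. (2026) derive memory lower bounds from histories that require different actions, and Colcombet et al. (2014) characterize the memory needed for safety objectives. Our pigeonhole step is of this familiar kind. The additional requirement here is that every small controller must receive nearly the same return from two tasks, each of which it can solve. The hashing argument for Theorem 4 follows the leftover hash lemma (Impagliazzo et al., 1989) and its use against bounded space (Nisan & Zuckerman, 1996). It uses the standard BCH construction of limited independence (Alon et al., 1986). Asking the agent for a coordinate on which two strings differ is borrowed from Karchmer & Wigderson (1990).

**Automata and matrix identities.** Against deterministic memory, an analogue of Proposition 1 follows from the classical least-common-multiple examples for separating words (see Demaine et al., 2011). Those examples do not fool randomized memory. Polynomial identities (Amitsur & Levitzki, 1950) give signed combinations of words that vanish on all small matrices, and they have been used as dimension witnesses (Navascués & Vértesi, 2018). Proposition 1 needs an identity whose *signs* can be computed with just one more state. The reduction to eigenvalues is as in Formanek (1972), and the pairwise masks are as in Chaum (1988). We are not aware of an earlier statement of Proposition 1 or of the thresholds in Theorems 1–4.

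## B PROOFS

### B.1 Proofs of Theorem 1 and Proposition 2

Telescoping the reference value function gives the performance difference identity (Kakade & Langford, 2002):

$$J_i(\pi)-J_i(\pi_{\rm ref})=\mathbb E_\pi\sum_{t\ge0}\gamma^tA_i(h_t,a_t).\tag{4}$$

*Proof of Theorem 1.* Each $z_j$ takes finitely many values and has mean zero under $\pi_{\rm ref}(\cdot\mid s)$. Hence $\pi_j^\eta$ is a policy for small $\eta$.

Let $\rho_j^\eta$ be its normalized discounted occupancy on product states $x=(s,u_1,u_2)$. We have $\rho_j^\eta=(1-\gamma)(I-\gamma P_\eta^\top)^{-1}\mu$, where $\mu$ is the initial law and the transition matrix $P_\eta$ is affine in $\eta$. Therefore $\rho_j^\eta=\rho_j^0+O(\eta)$. Since advantages have mean zero, Equation 4 gives, for all $i,j\in\{1,2\}$,

$$\begin{aligned}(1-\gamma)\bigl(J_i(\pi_j^\eta)-J_i(\pi_{\rm ref})\bigr)&=\eta\sum_{x,a}\rho_j^\eta(x)\,\pi_{\rm ref}(a\mid s)\,z_j(x,a)A_i(x,a)\\&=\eta\langle z_j,A_i\rangle+O(\eta^2).\end{aligned}$$

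If $z_1,z_2$ are unit vectors, then $\langle z_i-z_j,z_i\rangle=d^2/2$ for $i\ne j$. Subtracting two instances of the last display proves Equation 2.

Equivalent machines agree on every pair of policies. Suppose the machines are inequivalent, so $d>0$. If both advantages are nonzero, Equation 2 shows that each machine strictly prefers its own policy for small $\eta$. Otherwise exactly one advantage is zero, say $A_2$. Then $J_2$ is constant, while the display gives $J_1(\pi_1^\eta)>J_1(\pi_2^\eta)$ for small $\eta$. In both cases the rankings differ. □

*Proof of Proposition 2.* Fix a feasible history $h$ and actions $a,a'$. Using its clock, a two-state controller can record whether the history so far is a prefix of $h$. Let it follow $\pi_{\rm ref}$, except that at $h$ it moves a small signed probability $\eta$ from $a'$ to $a$. By Equation 4, this changes $(J_1,J_2)$ by $\eta$ times a fixed positive multiple of

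$$v_{h,a,a'}=\bigl(A_1(h,a)-A_1(h,a'),\ A_2(h,a)-A_2(h,a')\bigr).$$

If two such vectors were linearly independent, the return differences between the corresponding controllers would fill a neighborhood of the origin, and the orderings would disagree. So all the vectors lie on one line through the origin.

If some vector is nonzero, comparing its controller with $\pi_{\rm ref}$ shows that its two coordinates have the same strict sign. The line can therefore be taken to have slope $\alpha>0$. Since advantages have mean zero, $A_2=\alpha A_1$ on feasible histories, and $d=0$. □

### B.2 Proofs of Proposition 1 and Theorem 2

Let $\omega=e^{2\pi\mathrm i/K}$. For $1\le i<j\le K$, draw $t_{ij}$ independently and uniformly from $\{0,\dots,K-1\}$. Define the run lengths

$$n_i=\sum_{j>i}t_{ij}+\sum_{j<i}(K-t_{ji}).$$

Their sum is always $K\binom K2$.

**Lemma 1.** *Let $c_1,\dots,c_K$ be distinct modulo $K$, and let $X,Y_1,\dots,Y_{K-1}$ be complex $m\times m$ matrices with $m<K$. Then*

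$$\mathbb E\bigl[\omega^{c_1n_1+\dots+c_Kn_K}\,X^{n_1}Y_1X^{n_2}\cdots Y_{K-1}X^{n_K}\bigr]=0.$$

*Proof.* By continuity, we may assume that $X$ has distinct nonzero eigenvalues $\lambda_1,\dots,\lambda_m$, with spectral projections $P_1,\dots,P_m$. Expand each power as $X^n=\sum_a\lambda_a^nP_a$. Because the masks are independent, the coefficient of $P_{a_1}Y_1P_{a_2}\cdots Y_{K-1}P_{a_K}$ is

$$\mathbb E\prod_i(\omega^{c_i}\lambda_{a_i})^{n_i}=\prod_{i<j}\ \frac1K\sum_{t=0}^{K-1}\omega^{(c_i-c_j)t}\lambda_{a_i}^{t}\lambda_{a_j}^{K-t}.$$

As $m<K$, some $i<j$ have $a_i=a_j$. Their factor is $K^{-1}\lambda_{a_i}^K\sum_t\omega^{(c_i-c_j)t}=0$. □

*Proof of Proposition 1.* We first use $K$ letters and the words

$$w(n)=\mathsf x^{n_1}\mathsf y_1\mathsf x^{n_2}\cdots\mathsf y_{K-1}\mathsf x^{n_K}.$$

**The distributions.** Put $H=\lfloor(K-1)/2\rfloor$ and

$$g(n)=g_0(n)\prod_{c=1}^{H}\sin\frac{2\pi c\,(n_{2c+1}-n_{2c})}{K},$$

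where $g_0=1$ for odd $K$ and $g_0(n)=(-1)^{n_K}$ for even $K$.

Expanding the sines writes $g$ as a linear combination of functions $\omega^{\sum_ic_in_i}$. In every term, $c_1=0$ and $\{c_{2c},c_{2c+1}\}=\{c,-c\}$, and also $c_K=K/2$ if $K$ is even. These residues are distinct. Lemma 1 therefore gives

$$\mathbb E\bigl[g(n)M_{w(n)}\bigr]=0\tag{5}$$

for all matrices of size less than $K$. Taking every matrix to be the scalar $1$ shows that $\mathbb Eg=0$.

The masks $t_{12},\dots,t_{1K}$ make $(n_2,\dots,n_K)$ uniform modulo $K$, so $g\ne0$ with positive probability. The positive and negative parts of $g$ thus have the same positive mean. Let $\mu_\pm$ be the law of $w(n)$ after reweighting by $g^\pm/\mathbb Eg^\pm$. Equation 5 is then property 2.

**Carrying a sign through a sine.** For $1\le c\le H$, let $D\ge3$ be the order of $\omega^c$. For $u\in\mathbb Z_K$, write $\omega^{cu}=e^{2\pi\mathrm il/D}$ with $0\le l<D$. Set $F_c(u)=1$ if $l<D/2$, and $F_c(u)=-1$ otherwise. Choose $e_c\in\mathbb Z_K$ with $\omega^{ce_c}=e^{2\pi\mathrm i\lfloor D/2\rfloor/D}$.

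We claim that whenever $\sin(2\pi cu/K)\ne0$,

$$F_c(u)=\operatorname{sign}\sin(2\pi cu/K)=-F_c(u+e_c).\tag{6}$$

Indeed, in this case $\omega^{cu}=e^{2\pi\mathrm il/D}$ for an integer $l$ with $1\le|l|<D/2$. Both $F_c(u)$ and the sine have the sign of $l$. If $l>0$, then $l+\lfloor D/2\rfloor\in(D/2,D)$. If $l<0$, then $l+\lfloor D/2\rfloor\in[0,D/2)$. This proves the claim.

**The automaton.** Its state set is $\mathbb Z_K$, its initial state is $0$, and $\mathsf x$ adds one. Put $F_0\equiv1$. For $1\le c\le H$:

- $\mathsf y_{2c-1}$ sends $u$ to $0$ if $F_{c-1}(u)=1$, and to $-e_c$ otherwise.
- $\mathsf y_{2c}$ sends $u$ to $-u$.

After run $2c+1$, the state is $n_{2c+1}-n_{2c}$ if the sign read by $\mathsf y_{2c-1}$ was positive, and $n_{2c+1}-n_{2c}+e_c$ otherwise. Suppose $g(n)\ne0$. By Equation 6 and induction, $F_c$ evaluated at this state is the sign of the product of the first $c$ sines.

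For odd $K$, accept the states with $F_H=1$. For even $K$, let $\mathsf y_{K-1}$ send $u$ to $0$ if $F_H(u)=1$ and to $1$ otherwise, and accept the even states. In both cases, a word $w(n)$ with $g(n)\ne0$ is accepted exactly when $g(n)>0$. This is property 1.

**Three letters.** Every self-map of a $K$-element set is a composition of three fixed maps: a $K$-cycle, a transposition of two neighbors in that cycle, and a map that merges two points. Replace each letter by a fixed word in these generators that has the same action. The automaton's answers do not change. Property 2 survives because Equation 5 holds for arbitrary matrices. All the words $w(n)$ have the same letter counts, so the new words have a common length. □

*Proof of Theorem 2.* The environment draws a fair sign $\sigma$ and spells a word from $\mu_\sigma$, regardless of the agent's actions. Formally, its states include all prefixes of words in the two supports, and it starts at the empty prefix. Transitions follow the conditional probabilities of $(\mu_++\mu_-)/2$, and each nonempty prefix is labeled by its last letter.

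Every complete word leads to one common decision state with the empty label. From there, two actions lead to states labeled $+$ and $-$, and then to an absorbing state with the empty label.

Both RMs run the automaton of Proposition 1 and keep their state on all other labels. They therefore know $\sigma$ at the decision state. Machine $\mathcal R_1$ pays one if the chosen label is $\sigma$, and $\mathcal R_2$ pays one if it is $-\sigma$. All other rewards are zero.

The two rewards always sum to one at a fixed time, so $A_2=-A_1$. A history-dependent policy can be always right or always wrong. Hence $A_1\ne0$, $d=2$ and $\operatorname{Reg}=1$.

A controller in $\Lambda_{K-1}$ has an initial row vector $\iota$ and a stochastic update matrix $M_\ell$ for each label. Given $\sigma$, the law of its register at the decision state is $\iota\,\mathbb E_{\mu_\sigma}[M_w]\,M_\emptyset$. By Proposition 1, this law does not depend on $\sigma$. The controller is therefore right with probability exactly $1/2$, and $J_1=J_2$. □

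### B.3 Guessing tasks

The remaining constructions share their last step. At a fixed time, the agent makes a guess $G$ from a set with at least two elements. Machine $\mathcal R_i$ pays one if $G=b_i$, where the target $b_i$ is an element of that set determined by the preceding history. No other reward is paid.

**Lemma 2.** *Consider two such machines with at most $K$ states, and let $m\ge K$. Suppose that some policy achieves $\Pr(b_1\ne b_2)\ge1/2$, and that every policy in $\Pi_m$ satisfies*

$$|\Pr(G=b_1)-\Pr(G=b_2)|\le\varepsilon/2.$$

*Then Equation 3 holds.*

*Proof.* Divide both returns by their common discount weight, so that $J_i=\Pr(G=b_i)$. Both ranges equal one, which gives the last part of Equation 3.

Let $\pi_a$ and $\pi_b$ follow the given policy until the guess. Policy $\pi_a$ guesses $b_1$. Policy $\pi_b$ guesses $b_2$ if $b_2\ne b_1$, and otherwise guesses something other than $b_1$. Then $J_1(\pi_a)-J_1(\pi_b)=1$, and

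$$J_2(\pi_b)=\Pr(b_1\ne b_2)\ge\Pr(b_1=b_2)=J_2(\pi_a).$$

So $\operatorname{Reg}=1$.

Within $\Pi_m$, a change that does not decrease one return decreases the other by at most $\varepsilon$. By Equation 1, the ranges over $\Pi_m$ are still one. Hence $\operatorname{Reg}_{\Pi_m}\le\varepsilon$. □

### B.4 Proof of Theorem 3

*Proof.* Put $N=K(K-1)$ and $T=\lceil N^4\ln(2/\varepsilon)\rceil$. Both machines have states $\{1,\dots,K\}$, and they start at $1$ and $2$. Write $(u,v)$ for their current states.

**Construction.** The environment runs $T$ rounds, each with three stages.

1. *Shuffle.* For $i=2,\dots,K$, it draws $j$ uniformly from $\{1,\dots,i\}$ and emits a label that transposes machine states $i$ and $j$. Actions have no effect. The resulting permutation is uniform.
2. *Checkpoint.* It enters a state that records only the round number.
3. *Merge.* It moves to a state displaying a uniformly random menu of two distinct two-element subsets of $\{1,\dots,K\}$. The agent selects one subset $e$. The next label sends $\max e$ to $\min e$ and fixes all other machine states.

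Checkpoints and menus carry the empty label, which leaves the machines unchanged. After the last round, the agent guesses an element of $\{1,\dots,K\}$, with targets $b_1=u$ and $b_2=v$. The environment emits the guess as a label and then becomes absorbing with the empty label.

Each round uses $O(K^4)$ environment states, which gives the stated size. A policy that never selects $\{u,v\}$ keeps the machines apart with probability one.

**A potential.** Fix a controller with $m<N$ states, and write $\chi=(s,q)$ for its configuration. Let $p$ be the law of $(\chi,u,v)$ at a given time. For a measure $\lambda$, let $\lambda^*$ be obtained by exchanging $u$ and $v$. Define

$$\Delta=p-p^*,\qquad \beta=\sum_{\chi,u,v}\max\{\Delta(\chi,u,v),0\}.$$

Initially $\beta=1$.

The configuration evolves without reference to $(u,v)$, and each label applies the same map to both machine states. The transition kernel of $(\chi,u,v)$ therefore commutes with the exchange. Consequently, a representation $\Delta=\lambda-\lambda^*$ with $\lambda\ge0$ remains valid when $\lambda$ is pushed forward in time. In any such representation, $\beta$ is at most the mass that $\lambda$ puts on $\{u\ne v\}$.

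**One round.** Let $\beta$ be the potential at the start of a round, and take $\lambda$ to be the positive part of $\Delta$. It has mass $\beta$ and is supported on $\{u\ne v\}$. Push it forward to the checkpoint.

The shuffle is uniform and independent of the past, so each of the $N$ ordered pairs of distinct states now has mass $\beta/N$. For each pair, some register value therefore carries mass at least $\beta/(Nm)\ge\beta/N^2$. Since $m<N$, there are a register value $q$ and two distinct ordered pairs with

$$\lambda(q,u,v)\ge\beta/N^2,\qquad\lambda(q,u',v')\ge\beta/N^2.$$

If $(u',v')=(v,u)$, subtract $\beta/N^2$ from both entries. This preserves $\lambda-\lambda^*$ and reduces the mass of $\lambda$ by $2\beta/N^2$.

Otherwise $\{u,v\}\ne\{u',v'\}$. With probability at least $N^{-2}$, these two subsets form the menu. Given $q$ and the menu, the law of the controller's selection does not depend on the machine states. Either selection merges one of the two pairs. Thus mass at least $\beta/N^4$ moves to the diagonal.

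In both cases, the potential at the end of the round is at most $(1-N^{-4})\beta$. After $T$ rounds it is at most $\varepsilon/2$.

**The guess.** If $\alpha(\cdot\mid\chi)$ is the law of the guess, then

$$\Pr(G=u)-\Pr(G=v)=\sum_{\chi,u,v}\Delta(\chi,u,v)\,\alpha(u\mid\chi).$$

The positive and negative parts of $\Delta$ each have mass at most $\varepsilon/2$, and $0\le\alpha\le1$. The sum is therefore at most $\varepsilon/2$ in absolute value. Lemma 2 applies, since $K^2-K-1\ge K$. □

### B.5 Proof of Theorem 4

*Proof.* **Parameters.** Let $r$ be the least integer with $(3/4)^r\le\varepsilon/2$, and put

$$j=\max\{9,\lceil\log_2 6r\rceil\},\qquad B=2^j,\qquad\kappa=2rjB.$$

Then $j\kappa^2=O(r^4\log^3r)=O(\log^5(1/\varepsilon))$. For a small enough absolute constant $c$, the hypothesis gives $K\le m\le K^2/(2048j\kappa^2)$. In particular, $K\ge2048j\kappa^2$.

Let $n=4^k$ be the largest power of four with $\kappa n\le K$. Since $n>K/(4\kappa)$ and $B\le\max\{512,12r\}$, we have

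$$n>512j\kappa\ge B^2,\qquad m\le\frac{n^2}{128j},\qquad\frac{3j}{B}\le\frac1{16}.\tag{7}$$

Let $\mathbb F$ be the field with $2^k$ elements, identified with $\mathbb F_2^k$ as a vector space. Fix a set $\Theta\subseteq\mathbb F$ of size $B$.

**Construction.** Between rounds, each machine holds a bit $b$. Initially this bit is $0$ in $\mathcal R_1$ and $1$ in $\mathcal R_2$. The labels of $\mathcal M_\circ$ reveal both the coins and the actions. There are $r$ rounds, each with four stages.

1. *Load.* The next $4k$ coins spell two elements $w_0,w_1\in\mathbb F^2$, with their bits interleaved. The machine keeps $w=w_b$ and then forgets $b$.
2. *Compress.* The next $j$ coins choose a uniform $\theta\in\Theta$. The machine replaces $w=(w',w'')$ by $f=\phi_\theta(w):=w'+\theta w''$.
3. *Hash.* The next $2kj$ coins spell $y_1,\dots,y_j\in\mathbb F_2^{2k}$. The machine accumulates the $j$ bits $\psi_i(w)=y_i\cdot(f,f^3)\bmod2$, and then forgets $f$.
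4. *Select.* Among the next $j$ actions, let $I$ be the position of the last $1$, with $I=1$ if there is none. The machine sets $b=\psi_I(w)$.

The action after the last round is the guess, and the targets are the two final bits. The machines then enter an absorbing state with zero reward.

**Counting states.** We use separate machine states for each time step. After $t$ loading coins, a machine holds $b$ and at most $\lceil t/2\rceil$ further bits, so loading uses at most $8n$ states. Compression uses $\sum_{t<j}n2^t\le nB$ states. Hashing uses at most $2kj\cdot2^kB\le jnB$ states. Selection keeps the $j$ hash bits and a current candidate for $b$, using at most $2jB$ states. With three more states for the guess and absorption, the total is at most

$$r(8n+nB+jnB+2jB)+3\le\kappa n\le K.$$

**Two properties of the hash.** First, distinct elements of $\mathbb F^2$ have the same image under $\phi_\theta$ for at most one $\theta$.

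Second, the sum of $(f,f^3)$ over two or four distinct elements of $\mathbb F$ is nonzero. For two elements, the first coordinate is nonzero. For four elements with sum zero, the second coordinate is $(f_1+f_2)(f_2+f_3)(f_1+f_3)\ne0$.

**An unrestricted policy.** Machines that begin a round with equal bits agree forever. Machines that begin with different bits remain apart exactly when $\psi_I(w_0)\ne\psi_I(w_1)$.

A policy that remembers the coins can select such an index unless $w_0=w_1$, the two compressed values collide, or all $j$ hashes agree on distinct compressed values. These events have total probability at most

$$\frac1n+\frac1B+2^{-j}\le\frac3B\le\frac1{2r}.$$

This policy therefore achieves $\Pr(b_1\ne b_2)\ge1/2$.

**A controller with $m$ states.** Condition on the entire past, including the register, at the start of a round in which the machines are apart. The pair $W=(w_0,w_1)$ is uniform on $n^2$ values.

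Let $\chi$ consist of the environment state and the register immediately after loading. It takes at most $4m$ values. Write $p(W,\chi)\le n^{-2}$ for the joint law and $p(\chi)$ for its marginal. The seed $Y=(\theta,y_1,\dots,y_j)$ is independent of $(W,\chi)$. The index $I$ is a function of $\chi$, later coins and fresh randomness, so it is independent of $W$ given $(\chi,Y)$.

Define

$$\sigma_i(W,Y)=\mathbf 1\{w_0\ne w_1\}\,(-1)^{1+\psi_i(w_0)+\psi_i(w_1)},\qquad S_{\chi,i}(Y)=\sum_Wp(W,\chi)\,\sigma_i(W,Y).$$

The probability of remaining apart is at most $(1+\mathbb E\sigma_I)/2$. Conditional independence and Jensen's inequality give

$$\mathbb E\sigma_I\le\sum_\chi\mathbb E_Y\max_i|S_{\chi,i}|\le\sum_\chi\Bigl(\sum_{i=1}^j\mathbb E_YS_{\chi,i}^2\Bigr)^{1/2}.\tag{8}$$

Consider $W$ and $\widetilde W$, each with distinct entries, that differ as unordered pairs. Some element occurs exactly once among their four entries. Except with probability $3/B$ over $\theta$, its compressed value differs from those of the other three entries. In that case, exactly two or four compressed values have odd multiplicity. By the second property of the hash, $\sigma_i(W,Y)\sigma_i(\widetilde W,Y)$ then has mean zero over $y_i$. Its overall mean is therefore at most $3/B$.

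For each $W$, at most two choices of $\widetilde W$ give the same unordered pair. Expanding the square yields

$$\mathbb E_YS_{\chi,i}^2\le\frac{2p(\chi)}{n^2}+\frac{3p(\chi)^2}{B}.$$

Substitute this into Equation 8. Using $\sum_\chi\sqrt{p(\chi)}\le\sqrt{4m}$ and Equation 7, we obtain

$$\mathbb E\sigma_I\le\frac{\sqrt{8jm}}{n}+\sqrt{\frac{3j}{B}}\le\frac14+\frac14.$$

Whatever the past, the machines thus remain apart through a round with probability at most $3/4$. Hence

$$|\Pr(G=b_1)-\Pr(G=b_2)|\le\Pr(b_1\ne b_2)\le(3/4)^r\le\varepsilon/2,$$

and Lemma 2 completes the proof. □
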